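\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\pv}{\widehat{\mathsf p}}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ee}{\varepsilon}

\title{Accuracy beyond all orders for the largest eigenvalue test\\
with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The largest eigenvalue of a sample covariance matrix is usually referred to
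the Tracy--Widom law. For white Gaussian data, well chosen centering and
scaling constants give $p$-values with error $O(n^{-2/3})$. We show that the
error can be made smaller than every power of $n$, without knowledge of the
covariance matrix or of the distribution of the entries.

Suppose that the dimension is proportional to $n$, the population spectrum is
subcritical, and the entries have a smooth density. Condition on the first $m$
power sums of the top $k$ eigenvalues and on all lower eigenvalues. We prove
that the conditional law is an explicit parameter-free distribution, up to a
total variation error of roughly $n^{-(m+1)/6}$. This gives a $p$-value,
computed from the sample eigenvalues alone, whose null distribution is uniform
up to $O(n^{-D})$ for every $D$. Under the null and under every finite rank
alternative, it agrees asymptotically with the Tracy--Widom $p$-value of an
oracle who knows the noise covariance.
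\end{abstract}

\section{Introduction}

Let $Y$ be an $n\times p$ data matrix, scaled so that $Y^TY$ is the sample
covariance matrix. Put $N=n\wedge p$ and let $\lambda_1\ge\dots\ge\lambda_N$ be
the leading eigenvalues of $Y^TY$. The first question in a principal component
analysis is whether $\lambda_1$ is larger than noise alone would make it. For
white Gaussian noise with $p$ proportional to $n$, \citet{johnstone01} showed
that $\lambda_1$, centered and scaled, converges to the law $F_1$ of
\citet{tw96}. The resulting test is widely used, for instance to detect
population structure in genetic data \citep{patterson}.

How far its $p$-values can be trusted is the subject of \citet{ma08}, which is
our starting point. Following the work of \citet{nek06} on complex data, Ma
proved that a small change in the centering and scaling constants brings the
error down to $O(n^{-2/3})$. He also examined the effect of a logarithmic
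transformation. \citet{bornemann} computed further terms of the expansion,
subject to some hypotheses in the real case. For white non-Gaussian noise,
\citet{sx} obtained the rate $n^{-1/3+\ee}$.

These results calibrate $\lambda_1$ by constants computed from the noise model.
The Tracy--Widom limit persists for a general noise covariance $\Sigma$
\citep{nek07,ls,ky}, but the constants then depend on $\Sigma$, which is seldom
known. \citet{onatski} eliminates them by taking ratios of eigenvalue gaps.
\citet{dl} use the first gap with an estimated scale, and \citet{dhx} use a
bootstrap that enlarges the fluctuations at the edge. These procedures are
asymptotically valid. We are not aware of a published test for unknown $\Sigma$
that is known to reach even the accuracy available for white Gaussian noise.

We replace centering and scaling by conditioning. Given the lower part of the
spectrum, a few power sums of the top eigenvalues turn out to be sufficient, to
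any prescribed order, for both $\Sigma$ and the law of the entries. The closest
earlier test is that of \citet{ctt}, who condition on the other eigenvalues and
obtain exact $p$-values for white Gaussian noise of known variance.
Conditioning on an approximately sufficient statistic in parametric models is
developed by \citet{bj}.

\vskip 1em
\textit{Statement of the theoretical results.}
The null model is
\[
 Y=n^{-1/2}X\Sigma^{1/2},
\]
where the entries of $X$ are independent copies of a fixed random variable
$\xi$ with mean $0$, variance $1$ and finite moments of all orders. We call
$\xi$ \emph{smooth} if it has a positive $C^\infty$ density $f$ with
$\mathbb E|f^{(j)}(\xi)/f(\xi)|^q<\infty$ for all $j,q\ge1$. Gaussian and
logistic variables and finite Gaussian mixtures are smooth.

Let $d_1\ge\dots\ge d_p$ be the eigenvalues of $\Sigma$, and let
$w\in(0,1/d_1)$ solve $\sum_a\{d_aw/(1-d_aw)\}^2=n$. For a fixed $c_0\in(0,1)$
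we assume
\begin{equation}\label{eq:ass}
 c_0\le p/n\le c_0^{-1},\qquad c_0\le d_p\le d_1\le c_0^{-1},\qquad
 d_1w\le1-c_0 .
\end{equation}
The last inequality is the usual subcriticality condition \citep{nek07}. An
oracle who knows $\Sigma$ would refer $(\lambda_1-\mu)/\sigma$ to $F_1$, where
\[
 \mu=\frac1w+\frac1n\sum_a\frac{d_a}{1-d_aw},\qquad
 \sigma=n^{-2/3}\Bigl\{\frac1{w^3}+\frac1n\sum_a\frac{d_a^3}{(1-d_aw)^3}
 \Bigr\}^{1/3}.
\]

Our reference distribution involves none of these quantities. Fix integers
$1\le m<k<N$. Encode $x_1>\dots>x_k$ by the polynomial
\[
 Q(z)=\prod_{i=1}^k(z-x_i)=z^k-e_1z^{k-1}+\dots+(-1)^ke_k .
\]
Hold $e_1,\dots,e_m$ at their values for $(\lambda_1,\dots,\lambda_k)$; this is
the same as holding the first $m$ power sums fixed. Give
$(e_{m+1},\dots,e_k)$ the Lebesgue density proportional to
\begin{equation}\label{eq:nu}
 \prod_{j=k+1}^N|Q(\lambda_j)|\;
 \mathbf 1\{Q\text{ has $k$ distinct real roots, all above }\lambda_{k+1}\},
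\end{equation}
and let $\nu_\lambda$ be the law of the ordered roots. The set in
\eqref{eq:nu} is open and bounded, and it is nonempty if
$\lambda_1>\dots>\lambda_{k+1}$. If it is empty, let $\nu_\lambda$ be the point
mass at $(\lambda_1,\dots,\lambda_k)$. Let $\lambda^*$ be the spectrum obtained
from $\lambda=(\lambda_1,\dots,\lambda_N)$ by replacing its top $k$ entries with
a draw from $\nu_\lambda$. We write $\dtv$ for the total variation distance
between the laws of two random vectors.

\begin{theorem}\label{thm:main}
Fix $0<\delta\le1/20$, $D>0$ and a smooth $\xi$. There is an $n_0$, depending
only on $c_0,\delta,D$ and the law of $\xi$, such that for $n\ge n_0$, for all
$p,\Sigma$ satisfying \eqref{eq:ass}, and for all $1\le m<k\le n^\delta$,
\begin{equation}\label{eq:main}
 \dtv(\lambda,\lambda^*)\le n^{-(m+1)(1/6-3\delta)}+n^{-D}.
\end{equation}
\end{theorem}

To make this a test of $\lambda_1$ we add a safeguard, because a gross outlier
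would be absorbed into the power sums. Put
$\hat L=(\lambda_{k+1}-\lambda_{8k})/3$ and define the window
\[
 \cW=\Bigl\{x\in\mathbb R^k:\
 \bigl|x_j-\lambda_{k+1}-\hat L\{1-(j/k)^{2/3}\}\bigr|\le\hat Lk^{-1/2}
 \text{ for all }j\le k\Bigr\}.
\]
The proposed $p$-value is
\begin{equation}\label{eq:pv}
 \pv=\nu_\lambda(x_1\ge\lambda_1\mid\cW)
\end{equation}
if $(\lambda_1,\dots,\lambda_k)\in\cW$ and $\nu_\lambda(\cW)>0$, and $\pv=0$
otherwise.

\begin{theorem}\label{thm:test}
Fix $0<\delta\le1/20$, let $k=\lfloor n^\delta\rfloor$ and $1\le m<k$, and
assume \eqref{eq:ass}.
\begin{enumerate}
\item[(a)] If $\xi$ is smooth, then for every $D>0$ and $n\ge n_0$, with $n_0$
depending on the same quantities as in Theorem~\ref{thm:main},
\[
 \sup_{0\le\alpha\le1}\bigl|\PP(\pv\le\alpha)-\alpha\bigr|
 \le2n^{-(m+1)(1/6-3\delta)}+n^{-D}.
\]
\item[(b)] Let $m=o(\log n)$; here $\xi$ need not be smooth. Fix $r\ge0$ and
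compute $\lambda$ and $\pv$ from $Y+\Theta$, where $\Theta$ is any random matrix
of rank at most $r$. Then, as $n\to\infty$,
\[
 \pv-\Bigl\{1-F_1\Bigl(\frac{\lambda_1-\mu}{\sigma}\Bigr)\Bigr\}
 \longrightarrow0\quad\text{in probability}.
\]
\end{enumerate}
\end{theorem}

With $m=\lfloor\sqrt{\log n}\rfloor$, a single $p$-value has both properties.
Its error under the null is $O(n^{-D})$ for every $D$, uniformly in $\Sigma$,
and it is asymptotically the oracle Tracy--Widom $p$-value.

\begin{remark}
Smoothness is used only to extract a small Gaussian component from the data.
For other entries, including discrete ones, Theorems~\ref{thm:main} and
\ref{thm:test}(a) hold if the statistician adds such a component; see
Section~\ref{sec:settings}. We do not claim them for unperturbed discrete data.
\end{remark}

\vskip 1em
\textit{Organization of the paper.}
Section~\ref{sec:stat} discusses the use and the limits of the results.
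Section~\ref{sec:rmt} reduces them to two statements in random matrix theory
and derives the exact conditional law \eqref{eq:central}.
Section~\ref{sec:proof} proves the two statements. The key estimate, which
concerns singular vectors, is proved in Section~\ref{sec:vectors}. The Appendix
proves three auxiliary lemmas.

\section{Statistical Implications and Discussion}\label{sec:stat}

\subsection{Quality of the approximation}

Each power sum gains nearly a factor $n^{-1/6}$. With $\delta=1/100$, four
power sums already give an error $o(n^{-2/3})$.

Theorem~\ref{thm:main} also allows $k$ to stay fixed, and the case $m=k-1$
needs only one-dimensional integrals. Let $Q_0(z)=\prod_{i\le k}(z-\lambda_i)$.
Let $(u_-,u_+)$ be the interval of those $u$ for which $Q_0+u$ has $k$ distinct
real roots above $\lambda_{k+1}$. The largest root decreases in $u$, so
\begin{equation}\label{eq:onedim}
 \nu_\lambda(x_1\ge\lambda_1)=
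 \frac{\int_{u_-}^{0}\prod_{j>k}|Q_0(\lambda_j)+u|\,du}
      {\int_{u_-}^{u_+}\prod_{j>k}|Q_0(\lambda_j)+u|\,du}.
\end{equation}
For smooth $\xi$, this ratio is uniform on $(0,1)$ up to a total variation
error $O(n^{-k/6+\ee})$ for every $\ee>0$. We make no claim about the power of
\eqref{eq:onedim}. Agreement with the oracle is proved when $k$ is much larger
than $m$.

\subsection{Related statistical settings}\label{sec:settings}

\paragraph{Factor models and population structure.}
The matrix $\Theta$ may consist of group means or latent factors, or may come
from raising $r$ eigenvalues of $\Sigma$. It may depend on $Y$, and its size is
unrestricted. Thus Theorem~\ref{thm:test}(b) covers signals below, at and above
the detection threshold.

\paragraph{Unknown mean.}
Both theorems hold for column-centered data, with $N=(n-1)\wedge p$.

\paragraph{Discrete data.}
Let $G$ be an independent $n\times p$ standard Gaussian matrix, and analyze
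$Y+(t/n)^{1/2}G$ with $t=n^{-\delta/4}$. Then both theorems hold without the
smoothness assumption, the oracle constants being those of $\Sigma+tI$. This
extension and the previous one are justified at the end of
Section~\ref{sec:restate}.

\subsection{Other issues}

\paragraph{Computation.}
In general \eqref{eq:pv} calls for simulation. Take any Markov chain that is
reversible for $\nu_\lambda(\cdot\mid\cW)$ and whose kernel depends only on the
conditioning variables. The scheme of \citet{bc} then gives a Monte Carlo test
whose level exceeds the nominal one by at most the error in
Theorem~\ref{thm:test}(a), however slowly the chain mixes.

\paragraph{Limits of the results.}
The theorems are asymptotic, and we report no simulations. The exponents are
not optimized. In particular, the restriction $k\le n^{1/20}$ comes from the
proof and is not a practical rule for choosing $k$.

\section{Random Matrix Theory}\label{sec:rmt}

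We write $c,C$ for positive constants that may change from line to line,
$\|\cdot\|$ for the operator norm, and $\|\cdot\|_2$ for the Hilbert--Schmidt
norm. An event holds \emph{with overwhelming probability} (w.o.p.) if, for each
$D$, its probability is at least $1-n^{-D}$ for all large $n$. Put
\[
 a_j=-(3\pi j/2)^{2/3}.
\]

\subsection{Restatement of Theorem \ref{thm:main} with a Gaussian component}
\label{sec:restate}

We use the rigidity theorem of \citet[Theorem 3.14 and Section 11.1]{ky} in the
following form. Let $\tilde X$ be $n\times\tilde p$, with
$\tilde p\in\{p,2p\}$ and with independent standardized entries whose moments
of each order are uniformly bounded. Let $T$ be a deterministic
$p\times\tilde p$ matrix such that $TT^T$ satisfies \eqref{eq:ass}, and compute
$\mu,\sigma$ from $TT^T$. Then, for every $\ee>0$, the squared singular values
of $n^{-1/2}\tilde XT^T$ satisfy w.o.p.
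\begin{equation}\label{eq:rig}
 |\lambda_j-\mu-\sigma a_j|\le n^{\ee-2/3}j^{-1/3}+C(j/n)^{4/3},
 \qquad 1\le j\le cn .
\end{equation}
Their theorem compares $\lambda_j$ with the quantiles of the deformed
Marchenko--Pastur law near a regular edge. To pass to \eqref{eq:rig}, consider
$\zeta\mapsto\zeta^{-1}+n^{-1}\sum_ad_a/(1-d_a\zeta)$. By \eqref{eq:ass} this
function is holomorphic and bounded on a disc of fixed radius about $w$. At $w$
it has value $\mu\asymp1$, derivative $0$, and second derivative
$2n^2\sigma^3\asymp1$. Inverting it gives the eigenvalue intensity
$\pi^{-1}\sigma^{-3/2}(\mu-x)^{1/2}\{1+O(\mu-x)\}$ on an interval of fixed
length below $\mu$. This shows that the edge is regular and locates the
quantiles.

Say that an $n\times p$ matrix has a \emph{square root edge} if its singular
values satisfy
\begin{equation}\label{eq:edge}
 C_0^{-1}\le\sqrt{\lambda_1}\le C_0,\qquad
 C_0^{-1}\le\frac{\sqrt{\lambda_1}-\sqrt{\lambda_j}}{(j/n)^{2/3}}\le C_0
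 \quad\text{for }n^{\delta/2}\le j\le N,
\end{equation}
where $C_0$ is a fixed constant. This follows from \eqref{eq:rig}, using
monotonicity for $j$ of order $n$.

\begin{theorem}\label{thm:rmt}
Let $p\asymp n$, $0<\delta\le1/20$ and $t\asymp n^{-\delta/4}$. Let
$Y_s=Y_0+n^{-1/2}W_s$, where $Y_0$ is any random $n\times p$ matrix and $W$ is
an independent matrix of independent standard Brownian motions. Suppose that,
w.o.p., $Y_s$ has a square root edge for all $s\in[0,t]$. Then, for each $D$
and all large $n$, the squared singular values of $Y_t$ satisfy \eqref{eq:main}
for all $1\le m<k\le n^\delta$.
\end{theorem}

The link with Theorem~\ref{thm:main} is the reverse heat flow of \citet{eprsy}.
The version we need is proved in \ref{app:heat}.

\begin{lemma}\label{lem:heat}
Let $\xi$ be smooth and $J\ge2$ an integer. For small $\tau>0$ there is a
centered variable $\xi_\tau$, with moments bounded uniformly in $\tau$ and
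variance tending to $1$ as $\tau\to0$, such that
$\dtv(\xi,\xi_\tau+\sqrt\tau g)\le C\tau^{J-1}$. Here $g$ is an independent
standard normal variable.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Theorem~\ref{thm:rmt}]
Take $\tau=n^{-\delta/4}$ and $t=c_0\tau$. Let $X_\tau$ have independent
entries distributed as $\xi_\tau$, let $G$ be an independent standard Gaussian
matrix, and put
\[
 Y_0=n^{-1/2}\{X_\tau\Sigma^{1/2}+G(\tau\Sigma-tI)^{1/2}\}.
\]
Then $Y_s$ has the law of the same expression with $t-s$ in place of $t$. In
particular $\dtv(Y,Y_t)\le Cnp\,\tau^{J-1}$, which is below any given power of
$n^{-1}$ when $J$ is large. Since $\lambda^*$ is produced from $\lambda$ by a
Markov kernel, replacing $Y$ by $Y_t$ changes $\dtv(\lambda,\lambda^*)$ by at
most $2\dtv(Y,Y_t)$.

Each $Y_s$ has the form required for \eqref{eq:rig}, with
$\|TT^T-\Sigma\|=o(1)$. Such a covariance satisfies \eqref{eq:ass} with $c_0/2$
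in place of $c_0$. Indeed, at $\zeta=(1+c_0/4)w$ the increasing function
$n^{-1}\sum_a\{d_a\zeta/(1-d_a\zeta)\}^2$ is at least $(1+c_0/4)^2$ and is
Lipschitz in the $d_a$, so the new root is below $(1+c_0/4)w$. Apply
\eqref{eq:rig} on a time grid of mesh $n^{-10}$. Weyl's inequality and the
modulus of continuity of $W$ extend it to all $s\le t$. Hence
Theorem~\ref{thm:rmt} applies.
\end{proof}

For data with added Gaussian noise, take $Y_0=Y$ in this argument and omit
Lemma~\ref{lem:heat}. For centered data, multiply $Y_s$ on the left by an
$(n-1)\times n$ matrix whose rows are orthonormal and orthogonal to the
constant vector. The Brownian part keeps its form, and \eqref{eq:rig} persists
by interlacing. The proof of Theorem~\ref{thm:test} below uses the model only
through \eqref{eq:main} and \eqref{eq:rig}, so it covers both variants.

\subsection{Representation of the conditional law}\label{sec:repr}

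Write $Y_t=\sum_{i\le N}\sqrt{\lambda_i}\,u_iv_i^T$, with an independent random
sign attached to each pair $(u_i,v_i)$. Let $U,V$ be the two frames. In these
coordinates Lebesgue measure is a constant times
\[
 \prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{(|n-p|-1)/2}\,
 d\lambda\,dU\,dV,
\]
where $dU,dV$ are the invariant measures \citep[Chapters 2 and 3]{muirhead}.
Given $Y_0$, the Lebesgue density of $Y_t$ is proportional to
\[
 \exp\Bigl\{-\frac n{2t}\sum_i\lambda_i
 +\frac nt\sum_i\sqrt{\lambda_i}\,u_i^TY_0v_i\Bigr\}.
\]
Define a symmetric $k\times k$ matrix $A$ and a number $\bar A$ by
\begin{equation}\label{eq:A}
 A_{ij}=\tfrac12(u_i^TY_0v_j+u_j^TY_0v_i),\qquad\bar A=k^{-1}\tr A .
\end{equation}

Let $O$ be an independent Haar element of $O(k)$. Form $U',V'$ by multiplying
the first $k$ columns of both $U$ and $V$ on the right by $O$. Let
$\mathcal H$ be the $\sigma$-field generated by $Y_0,U',V'$ and
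$\lambda_{k+1},\dots,\lambda_N$. Then $\bar A$ and the traceless matrix
$A^\circ=O^TAO-\bar AI$ are $\mathcal H$-measurable. The change of variables
$(U,V,O)\mapsto(U',V',O)$ preserves the invariant measures. Integrating out
$O$, we find that the density of $(\lambda_1,\dots,\lambda_k)$ given
$\mathcal H$ is proportional to
\[
 \Psi(x)\prod_{i<j\le k}(x_i-x_j)\prod_{i\le k<j}(x_i-\lambda_j)
 \qquad\text{on }x_1>\dots>x_k>x_0:=\lambda_{k+1},
\]
where
\begin{align}
 \Psi(x)&=\int_{O(k)}\exp\Bigl[\sum_{i\le k}\Bigl\{\varphi(x_i)
 +\frac nt(\sqrt{x_i}-\sqrt{x_0})(OA^\circ O^T)_{ii}\Bigr\}\Bigr]dO,
 \label{eq:Psi}\\
 \varphi(u)&=\frac{|n-p|-1}2\log u-\frac{nu}{2t}+\frac nt\bar A\sqrt u .\notag
\end{align}
Subtracting $\sqrt{x_0}$ has no effect because $\tr A^\circ=0$. The function
$\Psi$ is symmetric, since $O(k)$ contains the permutation matrices.

The Jacobian of $x\mapsto(e_1,\dots,e_k)$ has absolute value
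$\prod_{i<j}(x_i-x_j)$. Conditioning further on $e_1,\dots,e_m$ therefore gives
\begin{equation}\label{eq:central}
 \boxed{\;\PP\bigl\{(\lambda_1,\dots,\lambda_k)\in dx\bigm|
 \mathcal H,e_1,\dots,e_m\bigr\}
 =\frac{\Psi(x)\,\nu_\lambda(dx)}{\int\Psi\,d\nu_\lambda}.\;}
\end{equation}
To prove Theorem~\ref{thm:rmt}, we must show that $\Psi$ is nearly constant on
the support of $\nu_\lambda$.

\subsection{Restatement of Theorem \ref{thm:test}(b) on the Tracy--Widom scale}
\label{sec:scale}

The law $\nu_\lambda$ and the window $\cW$ are equivariant under increasing
affine maps, so we may work with $y_j=(\lambda_j-\mu)/\sigma$. Put
\[
 K=k^8,\qquad L=|a_k|.
\]
Call a sequence $x$ \emph{$M$-rigid} on a set of indices if
$|x_j-a_j|\le Mj^{-1/3}$ for all $j$ in the set. Let $\cR(M)\subset\mathbb R^k$
consist of the sequences that are $M$-rigid on $[1,k]$.

Suppose that $y$ is $k^\ee$-rigid on $(k,K]$ with $\ee$ small. Then the $j$th
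interval of the window has center $a_j+o(1)$ and half-width
$\{(3\pi/2)^{2/3}+o(1)\}k^{1/6}$. Hence, for large $k$,
\begin{equation}\label{eq:window}
 \cR(k^{1/6})\subset\cW\subset\cR(3k^{1/2}).
\end{equation}
The following statement is deterministic.

\begin{proposition}\label{prop:tw}
The following holds for every sufficiently small $\ee>0$. Let $k\to\infty$ with
$1\le m=o(\log k)$ and $N\ge K$, and fix $r\ge0$ and $c>0$. Suppose that
$y_1\ge\dots\ge y_N$ is $k^\ee$-rigid on $(r,K]$, that $y_j\le-cj^{2/3}$ for
$j>K$, and that $(y_1,\dots,y_k)\in\cW$. Then $\nu_y(\cW)>0$ for large $k$, and
\[
 \sup_s\bigl|\nu_y(x_1\le s\mid\cW)-F_1(s)\bigr|\longrightarrow0 .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:test}, given Theorem~\ref{thm:main} and
Proposition~\ref{prop:tw}]
Since $K\le n^{2/5}$, the second error term in \eqref{eq:rig} is
$O(n^{-2/3}j^{-1/3})$ for $j\le K+r$. Thus the rescaled spectrum of $Y$ is
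w.o.p.\ $k^\ee$-rigid on $[1,K+r]$, for every $\ee>0$.

(a) By \eqref{eq:window}, the top $k$ entries of $\lambda$ lie in $\cW$ w.o.p.
The spectra $\lambda$ and $\lambda^*$ have the same reference law and the same
window. Moreover $x_1$ has no atoms under \eqref{eq:nu}, because $Q(u)=0$
defines a hyperplane for each $u$. Therefore
\[
 \PP\{\pv(\lambda^*)\le\alpha\}
 =\mathbb E\{\alpha\,\nu_\lambda(\cW)+\nu_\lambda(\cW^c)\}.
\]
This differs from $\alpha$ by at most
$\PP\{(\lambda_1^*,\dots,\lambda_k^*)\notin\cW\}$. Two applications of
\eqref{eq:main} give the claim.

(b) Weyl's inequalities give
$\lambda_{j+r}(Y)\le\lambda_j(Y+\Theta)\le\lambda_{j-r}(Y)$, the second one for
$j>r$. So, w.o.p., $y$ satisfies the first two hypotheses of
Proposition~\ref{prop:tw}, and $y_j\ge-k^\ee$ for $j\le r$. If
$(y_1,\dots,y_k)\in\cW$, the proposition shows that the two $p$-values differ
by $o(1)$. Otherwise one of $y_1,\dots,y_r$ lies above its interval, so that
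$y_1\ge k^{1/6}$. Then $\pv=0$ and $1-F_1(y_1)=o(1)$.
\end{proof}

\section{Proof}\label{sec:proof}

It remains to prove Theorem~\ref{thm:rmt} and Proposition~\ref{prop:tw}.

\subsection{Preliminaries}\label{sec:prelim}

The first lemma says that the matrix \eqref{eq:A} is nearly scalar. Its proof
occupies Section~\ref{sec:vectors}.

\begin{lemma}\label{lem:eth}
Under the hypotheses of Theorem~\ref{thm:rmt}, w.o.p.,
$\|A-\bar AI\|_2\le Cn^{-1/2+\delta}$ for all $k\le n^\delta$.
\end{lemma}

The other two lemmas are used for Proposition~\ref{prop:tw} and are proved in
\ref{app:gas} and \ref{app:transport}. Put $b=(2/\pi)|a_K|^{1/2}$. For
$\ell\le k$ and a sequence $y=(y_j)_{\ell<j\le K}$, not necessarily ordered,
let $\pi_\ell^y$ be the probability measure on $\mathbb R^\ell$ with density
proportional to
\begin{equation}\label{eq:gas}
 e^{-b\sum_ix_i}\prod_{i<j\le\ell}(x_i-x_j)_+
 \prod_{i\le\ell<j\le K}(x_i-y_j)_+\;\mathbf 1\{x_1<L\}.
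\end{equation}

\begin{lemma}\label{lem:gas}
For each $\eta>0$ there is $c(\eta)>0$ with the following property. Let
$k\to\infty$, $\ell\le k$ and $k^\eta\le M\le\ell^{1/4}$, and let $y$ be
$M$-rigid on $(\ell,K]$. Then, uniformly in $\ell,M,y$, for large $k$,
\[
 \pi_\ell^y\{x\text{ is not $3M$-rigid on }[1,\ell]\}\le\exp(-k^{c(\eta)}),
 \qquad
 \sup_s|\pi_\ell^y(x_1\le s)-F_1(s)|=o(1).
\]
\end{lemma}

Let $\Phi$ be the probability density of $\pi_k^y$, and define
$q:\mathbb R^k\to\mathbb R^m$ by $q_l(x)=\sum_{i\le k}(x_i/L)^l$. Write $|h|$
for the maximum norm on $\mathbb R^m$. Since $m=o(\log k)$, we have
$C^m=k^{o(1)}$.

\begin{lemma}\label{lem:transport}
Let $k$ be large, $m=o(\log k)$, and let $y$ be $k^\ee$-rigid on $(k,K]$ with
$\ee<1/4$. For each $h\in\mathbb R^m$ with $|h|\le k^{1/4}$ there is a
diffeomorphism $T_h$, defined on a neighborhood of $\cR(3k^{1/2})$, such that:
\begin{enumerate}
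\item[(i)] $q(T_hx)=q(x)+h$;
\item[(ii)] $T_h$ fixes the coordinates of index at most $k/10$, and moves each
of the others by at most $C^m|h|k^{-1/3}$;
\item[(iii)] if $k^\ee\le M\le3k^{1/2}$, $x\in\cR(M)$ and $\Phi(x)>0$, then
\[
 \Bigl|\log\frac{\Phi(T_hx)\det DT_h(x)}{\Phi(x)}\Bigr|\le C^m|h|(M+|h|).
\]
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{thm:rmt}}

By Lemma~\ref{lem:eth} and \eqref{eq:edge}, the following event holds w.o.p.:
\begin{equation}\label{eq:good}
 \|A^\circ\|\le Cn^{-1/2+\delta},\quad|\bar A|\le C,\quad c\le x_0\le C,\quad
 \sum_{i\le k}(\lambda_i-x_0)\le Cn^{-2/3+5\delta/3}.
\end{equation}
It is determined by the conditioning variables in \eqref{eq:central}, and we
work on it from now on.

In \eqref{eq:Psi}, replace $\varphi(u)$ by
$\varphi(u)-\varphi(x_0)-\varphi'(x_0)(u-x_0)$, and call the result
$\tilde\Psi$. Since $m\ge1$, the sum $\sum_ix_i$ is constant on the support of
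$\nu_\lambda$. So \eqref{eq:central} holds with $\tilde\Psi$ in place of
$\Psi$.

The function $\tilde\Psi$ is symmetric and holomorphic on the complex domain
\[
 \sum_{i\le k}|x_i-x_0|<\varrho:=c_1tn^{-1/2-\delta}.
\]
There $|\varphi''(x_i)|\le Cn/t$. Hence the exponent in the integral defining
$\tilde\Psi$ has modulus at most
\[
 C\frac nt\varrho^2+C\frac ntn^{-1/2+\delta}\varrho\le\frac14,
\]
if the constant $c_1$ is small. It follows that $|\tilde\Psi-1|\le1/2$ on the
domain.

On the support of $\nu_\lambda$ every $x_i$ is at least $x_0$, so
$\sum_i|x_i-x_0|=\sum_{i\le k}(\lambda_i-x_0)$. Write this number as
$\omega\varrho$. By \eqref{eq:good},
\[
 \omega\le Cn^{-1/6+35\delta/12}.
\]
Expand $\tilde\Psi=\sum_{j\ge0}\Psi_j$, with $\Psi_j$ homogeneous of degree $j$
in the variables $x_i-x_0$. Apply Cauchy's estimate on the complex line through
$(x_0,\dots,x_0)$ and $x$. It gives $|\Psi_j(x)|\le\omega^j/2$ for $j\ge1$ and
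$x$ in the support.

Now $\Psi_0+\dots+\Psi_m$ is a symmetric polynomial of degree at most $m$. It
is therefore a polynomial in $e_1,\dots,e_m$, and so is constant on the support
of $\nu_\lambda$. The rest of the series is at most $\omega^{m+1}$ in modulus.
Since $\tilde\Psi\ge1/2$, the law \eqref{eq:central} is within total variation
distance
\[
 2\omega^{m+1}\le(2\omega)^{m+1}\le n^{-(m+1)(1/6-3\delta)}
\]
of $\nu_\lambda$, for all large $n$ and uniformly in $m$ and $k$. Take
expectations and add the probability that \eqref{eq:good} fails. \qed

\subsection{Proof of Proposition \ref{prop:tw}}

Let $c_2=c(1/100)$ be the constant from Lemma~\ref{lem:gas}, and take
$\ee<\frac14\min(c_2,1/100)$. Put
\[
 M=k^{1/100},\qquad q^*=q(y_1,\dots,y_k),\qquad
 \cZ(q^0,E)=\int_E\Phi(x)\,\delta_0\{q(x)-q^0\}\,dx .
\]
Here $\delta_0$ is the Dirac mass. The integral is defined by the coarea
formula, since $q$ is a submersion where the coordinates are distinct. We have
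$\int\cZ(q^0,E)\,dq^0=\pi_k^y(E)$. By Lemma~\ref{lem:transport}(i),
\[
 \cZ(q^0+h,T_hE)=\int_E\Phi(T_hx)\det DT_h(x)\,\delta_0\{q(x)-q^0\}\,dx .
\]

For $x\in\cW$, the hypothesis $y_j\le-cj^{2/3}$ shows that
$\sum_{i\le k}\sum_{j>K}\log(x_i-y_j)$ is an affine function of $\sum_ix_i$, up
to an error $O(kL^2K^{-1/3})=o(1)$. Also, $q$ is a triangular function of
$e_1,\dots,e_m$ with constant Jacobian. Consequently, if $\cZ(q^*,\cW)>0$, then
$\nu_y(\cW)>0$ and $\nu_y(\cdot\mid\cW)$ has density $1+o(1)$ with respect to
\[
 \bar\nu=\cZ(q^*,\,\cdot\cap\cW)/\cZ(q^*,\cW).
\]
We study $\bar\nu$ in three steps.

\paragraph{The normalizing constant.}
Lemma~\ref{lem:gas} gives $\pi_k^y\{\cR(3k^\ee)\}\ge1/2$. On $\cR(3k^\ee)$ we
have $|q(x)-q^*|\le C^mk^\ee$. This uses the rigidity of $y$ for $j>r$, and
$|y_j|\le L$ for $j\le r$. Hence some $q^0$ with $|q^0-q^*|\le C^mk^\ee$ has
$\cZ(q^0,\cR(3k^\ee))\ge k^{-m}$. Apply Lemma~\ref{lem:transport} with
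$h=q^*-q^0$. The image of $\cR(3k^\ee)$ lies in $\cR(k^{2\ee})\subset\cW$, so
\begin{equation}\label{eq:lower}
 \cZ(q^*,\cW)\ge k^{-m}\exp(-k^{2\ee+o(1)})\ge\exp(-k^{3\ee}).
\end{equation}

\paragraph{Rigidity under $\bar\nu$.}
Let $E=\cW\setminus\cR(4M)$ and $|h|\le1/k$. By Lemma~\ref{lem:transport} and
\eqref{eq:window}, the set $T_hE$ is disjoint from $\cR(3M)$, and
$\cZ(q^*+h,T_hE)\ge\frac12\cZ(q^*,E)$. Integrating over $h$ gives
\[
 \tfrac12(2/k)^m\cZ(q^*,E)\le\pi_k^y\{\cR(3M)^c\}\le\exp(-k^{c_2}).
\]
Together with \eqref{eq:lower}, this yields
\begin{equation}\label{eq:nurigid}
 \bar\nu\{\cR(4M)\}\longrightarrow1 .
\end{equation}

\paragraph{Removing the constraint near the top.}
Let $\ell=\lfloor k^{1/10}\rfloor$. Split $x=(x',x'',x''')$ according to the
index ranges $[1,\ell]$, $(\ell,k/10]$ and $(k/10,k]$. For a $4M$-rigid $x''$,
form the boundary sequence
\[
 \hat y=\bigl(x'',\ (a_j)_{k/10<j\le k},\ (y_j)_{k<j\le K}\bigr),
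\]
and let $\phi=\phi_{x''}$ be the density of $\pi_\ell^{\hat y}$. For
$E\subset\mathbb R^k$ put
\[
 G_E(x',x'')=\frac1{\cZ(q^*,\cW)}
 \int\mathbf 1_E(x)\,\Phi(x)\,\delta_0\{q(x)-q^*\}\,dx''' .
\]
Thus $G_\cW$ is the density of $(x',x'')$ under $\bar\nu$. Let $x'$ be
$4M$-rigid and $\tilde x'$ be $12M$-rigid, with $\phi$ positive at both. We
claim that, uniformly,
\begin{equation}\label{eq:swap}
 \frac{G_{\cR(4M)}(x',x'')}{\phi(x')}
 \le\{1+o(1)\}\frac{G_\cW(\tilde x',x'')}{\phi(\tilde x')}.
\end{equation}

The ratio $\Phi(x)/\phi(x')$ depends on $x'$ only through
$\prod_{i\le\ell}\prod_{k/10<j\le k}(x_i-x_j)/(x_i-a_j)$. When $x'''$ is
$4M$-rigid, the logarithmic derivative of this product in each $x_i$,
$i\le\ell$, is $O(Mk^{-2/3})$. Moreover
$\sum_{i\le\ell}|x_i-\tilde x_i|\le CM\ell^{2/3}$. So replacing $x'$ by
$\tilde x'$ changes the ratio by a factor $1+o(1)$.

The replacement also changes $q$ by a vector $-h$ that does not depend on
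$x'''$ and satisfies $|h|\le C^mM(\ell/k)^{2/3}$. The map $T_h$ restores the
constraint, leaves $\tilde x'$ and $x''$ fixed, and sends $\cR(12M)$ into
$\cW$. By Lemma~\ref{lem:transport}(iii) it changes the weight by a factor
$1+o(1)$, because $C^mM^2(\ell/k)^{2/3}\to0$. This proves \eqref{eq:swap}.

Multiply \eqref{eq:swap} by $\phi(x')\phi(\tilde x')$ and integrate over $x'$:
\[
 G_\cW(\tilde x',x'')\ge\{1-o(1)\}\,\phi_{x''}(\tilde x')\,
 \mathbf 1\{\tilde x'\text{ is $12M$-rigid}\}\int G_{\cR(4M)}(x',x'')\,dx' .
\]
The left side is a probability density. The right side has total mass
$1-o(1)$, by \eqref{eq:nurigid} and Lemma~\ref{lem:gas}, which applies because
$4M\le\ell^{1/4}$. Hence the law of $x'$ under $\bar\nu$ is within $o(1)$ in
total variation of a mixture of measures $\pi_\ell^{\hat y}$ with $4M$-rigid
$\hat y$. The second assertion of Lemma~\ref{lem:gas} completes the proof. \qed

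\section{Singular Vector Asymptotics}\label{sec:vectors}

Lemma~\ref{lem:eth} is an estimate of eigenstate thermalization type. Such
estimates are due to \citet{ces} for Wigner matrices; see \citet{ceh} for the
edge and \citet{ehr} for correlated mean-field models. We give a direct proof
for our rectangular model that uses only \eqref{eq:edge}. It follows the
resolvent along random characteristics, as in \citet{vsw}, together with two of
its derivatives with respect to the initial data.

\subsection{The characteristic flow}

Condition on a $Y_0$ satisfying \eqref{eq:edge}. Put
\[
 H_s=\begin{pmatrix}0&Y_s\\Y_s^T&0\end{pmatrix},\qquad
 \theta_s=n^{(\delta-1)/3}+t-s,\qquad\ee_s=(n\theta_s^3)^{-1}\le n^{-\delta}.
\]
We first record a consequence of \eqref{eq:edge}. If $Y_s$ has a square root
edge and $\kappa=z-\|Y_s\|>0$, then
\begin{equation}\label{eq:res}
 \tr(z-H_s)^{-2}\asymp n/\theta_s\quad\Longrightarrow\quad
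 \kappa\asymp\theta_s^2\ \text{ and }\ \tr(z-H_s)^{-1}\le Cn .
\end{equation}
To see this, let $\kappa_*=n^{(\delta-2)/3}=o(\theta_s^2)$ and
$\kappa'=\kappa\vee\kappa_*$. If $\kappa\le1$, at least $cn\kappa'^{3/2}$
singular values lie within $C\kappa'$ of $z$, so
$\tr(z-H_s)^{-2}\ge cn\kappa'^{-1/2}$. This forces $\kappa\ge c\theta_s^2$. For
$\kappa\ge\kappa_*$, summing with the lower bounds in \eqref{eq:edge} gives
$\tr(z-H_s)^{-2}\le Cn\kappa^{-1/2}$ and $\tr(z-H_s)^{-1}\le Cn$. This proves
\eqref{eq:res}.

Let $E_1,E_2$ be the projections on the first $n$ and last $p$ coordinates, and
let $\cD$ be their real linear span. For any matrix $X$ of the size of $H$,
It\^o's rule reads $dH\,X\,dH=(\cS[X]+\cT[X])\,ds$, where
\[
 \cS[X]=\frac{\tr(XE_2)}nE_1+\frac{\tr(XE_1)}nE_2,\qquad
 \cT[X]=\frac{E_1X^TE_2+E_2X^TE_1}n .
\]
Note that $\tr(\cS[X]X')=\tr(X\cS[X'])$. The quadratic variation of
$\tr(X\,dH)$ is at most $2n^{-1}\|X\|_2^2\,ds$.

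For $Z,P\in\cD$ and $B\in H_0+\cD$ write
\[
 R=(Z-H)^{-1},\qquad\Pi=RPR,\qquad\Gamma=RBR .
\]
We let $Z,P,B$ solve the random ordinary differential equations
\begin{equation}\label{eq:flow}
 \dot Z=\cS[R],\qquad\dot P=-\cS[\Pi],\qquad\dot B=-\cS[\Gamma],
\end{equation}
and we follow the three quantities
\[
 J=\cS[\Pi],\qquad\Lambda=\cS[\Gamma PR],\qquad\cF=n^{-1}\tr(P\Gamma P\Gamma).
\]

\paragraph{Initial data.}
Take $Z_0=zI$ with $z>\|Y_0\|$. The map $X\mapsto\cS[R_0XR_0]$ on $\cD$ is a
$2\times2$ matrix whose entries are the positive numbers
$n^{-1}\tr(E_iR_0E_jR_0)$. Its Perron eigenvalue decreases continuously from
$\infty$ to $0$ as $z$ increases. Choose $z$ so that it equals $1/\theta_0$.
Then $\tr R_0^2\ge n/\theta_0$ and $z\asymp1$. By the singular value
decomposition,
\[
 \tr(E_iR_0E_iR_0)-\tr(E_1R_0E_2R_0)=z^{-1}\tr(E_iR_0)
 \le C(n\tr R_0^2)^{1/2}=o(\tr R_0^2).
\]
So the four entries agree up to a factor $1+o(1)$, and the Perron eigenvector
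can be normalized to be $I+o(1)$. Let $P_0$ be $\theta_0$ times this
eigenvector. Then
\begin{equation}\label{eq:init}
 P_0=\theta_0J_0,\qquad J_0=I+o(1).
\end{equation}
It follows that $\tr R_0^2\asymp n/\theta_0$. By \eqref{eq:res},
$\|R_0\|\le C\theta_0^{-2}$ and $\tr R_0\le Cn$.

Since $R_0$ and $\Pi_0$ are positive definite,
$\langle X,X'\rangle=\tr(XR_0X'\Pi_0)$ is an inner product on symmetric
matrices. Let $B_0$ be the element of least norm in $H_0+\cD$. Its
orthogonality to $E_1$ and $E_2$ says exactly that
\begin{equation}\label{eq:Lambda0}
 \Lambda_0=0 .
\end{equation}
The matrix $-R_0^{-1}$ also belongs to $H_0+\cD$, and
$\Pi_0\le\|P_0\|\|R_0\|R_0$. Therefore
\begin{equation}\label{eq:F0}
 n\cF_0=\tr(B_0\Pi_0B_0\Pi_0)\le\frac C{\theta_0}\langle B_0,B_0\rangle
 \le\frac C{\theta_0}\langle R_0^{-1},R_0^{-1}\rangle
 =\frac C{\theta_0}\tr(P_0R_0)\le Cn .
\end{equation}

\paragraph{Stopping.}
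Let $s_*$ be the first time at which one of the inequalities
\begin{equation}\label{eq:stop}
 \|J_s-I\|<\tfrac1{10},\qquad\|\theta_s^{-1}P_s-I\|<\tfrac1{10},\qquad
 \cF_s<C_1,\qquad\|R_s\|<C_1\theta_s^{-2}
\end{equation}
fails, with $s_*=t$ if there is no such time. The flow exists and $R$ stays
positive definite on $[0,s_*]$.

The first two inequalities give $\tr R_s^2\asymp n/\theta_s$. Hence
$0\le\dot Z\le C\theta_s^{-1/2}I$, and $Z_s=Z_0+o(1)$. Write
$Z_s=z_1E_1+z_2E_2$ and $z=\sqrt{z_1z_2}$. Since $Z^{1/2}HZ^{1/2}=zH$,
\begin{equation}\label{eq:gauge}
 R=zZ^{-1/2}(z-H)^{-1}Z^{-1/2}.
\end{equation}
Thus the eigenvalues of $R$ and of $(z-H)^{-1}$ agree up to factors $1+o(1)$.

Let $\Omega$ be the event that \eqref{eq:edge} holds at all times. On $\Omega$,
\eqref{eq:res} gives
\begin{equation}\label{eq:kappa}
 z-\|Y_s\|\asymp\theta_s^2,\qquad s\le s_*,
\end{equation}
with constants that do not depend on $C_1$. By this and \eqref{eq:F0}, we can
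fix $C_1$ so large that $\cF_0\le C_1/2$ and that, on $\Omega$, the last
inequality in \eqref{eq:stop} still holds at time $s_*$.

\subsection{Bounds along the flow}

Write $\simeq$ for equality up to drift terms that contain $\cT$. In It\^o's
formula for $R$, $\Pi$ and $\Gamma$, the terms containing $\cS$ are cancelled
by \eqref{eq:flow}:
\[
 dR\simeq R\,dH\,R,\qquad
 d\Pi\simeq R\,dH\,\Pi+\Pi\,dH\,R,\qquad
 d\Gamma\simeq R\,dH\,\Gamma+\Gamma\,dH\,R .
\]
For instance, the omitted drift of $\Gamma$ is
$R\cT[R]\Gamma+\Gamma\cT[R]R+R\cT[\Gamma]R$. Next,
\begin{align*}
 d\Gamma\,P\,dR&\simeq(R\Lambda R+\Gamma JR)\,ds,\\
 \tr(P\,d\Gamma\,P\,d\Gamma)&\simeq
 \{2\tr(\Lambda\Gamma PR)+2\tr(J\Gamma P\Gamma)\}\,ds .
\end{align*}
In the product rule, the two terms containing $J$ cancel those produced by
$\dot P=-J$. Writing $\Lambda=\Lambda^{(1)}E_1+\Lambda^{(2)}E_2$, we obtain
\begin{align}
 dJ&\simeq\cS[R\,dH\,\Pi+\Pi\,dH\,R],\notag\\
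 d\Lambda&\simeq\cS[R\,dH\,\Gamma PR+\Gamma\,dH\,\Pi+\Gamma PR\,dH\,R]
 +\cS[R\Lambda R]\,ds,\label{eq:dLambda}\\
 d\cF&\simeq4n^{-1}\tr(\Gamma P\Gamma PR\,dH)
 +4\Lambda^{(1)}\Lambda^{(2)}\,ds .\label{eq:dF}
\end{align}

For $s\le s_*$ we have
\[
 \|R\|\le C\theta_s^{-2},\qquad\|R\|_2\le C(n/\theta_s)^{1/2},\qquad
 \|P\|\le C\theta_s,\qquad\|\Gamma\|_2\le Cn^{1/2}/\theta_s .
\]
In each component of the three equations, the martingale part is a sum of
boundedly many terms $n^{-1}\tr(X\,dH)$. The omitted drift is a sum of
boundedly many terms $n^{-2}\tr X'$. Here $X$ and $X'$ are products of
projections $E_i$ and of the symmetric factors listed below. Use the
Hilbert--Schmidt norm for one factor of $X$ and two factors of $X'$, taking
$\Gamma$ first and then $R$. Use the operator norm for the rest, with
$\|\Gamma\|\le\|\Gamma\|_2$. Up to constants, this gives the following bounds.
\begin{center}
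\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|c|c|}
\hline
 &factors of $X$&rate of quadratic variation&factors of $X'$&omitted drift\\
\hline
$J$&$P,R,R,R$&$\ee_s^2/\theta_s$&$P,R,R,R,R$&$\ee_s/\theta_s$\\
$\Lambda$&$\Gamma,P,R,R$&$\ee_s^2/\theta_s^2$&$\Gamma,P,R,R,R$
 &$\ee_s/\theta_s^{3/2}$\\
$\cF$&$\Gamma,\Gamma,P,P,R$&$\ee_s/\theta_s$&$\Gamma,\Gamma,P,P,R,R$
 &$\ee_s/\theta_s$\\
\hline
\end{tabular}
\end{center}
Each bound is a multiple of $\theta_s^{-a}$ with $a>1$. Its integral over
$[0,s]$ is therefore at most $C\theta_s$ times its value at $s$. Apply the
exponential martingale inequality on each of the $O(\log n)$ intervals
$\{s:\theta_s\ge2^j\theta_t\}$. We find that w.o.p., for all $s\le s_*$, the
martingale and the omitted drift together contribute at most
\[
 C\ee_s\log n\ \text{ to }J,\qquad
 C\ee_s\theta_s^{-1/2}\log n\ \text{ to }\Lambda,\qquad
 C\ee_s^{1/2}\log n\ \text{ to }\cF .
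\]
We work on this event.

\paragraph{$J$ and $P$.}
We have $\|J_s-J_0\|\le C\ee_s\log n$. Integrating $\dot P=-J$ from
\eqref{eq:init} gives $\|P_s-\theta_sJ_0\|\le C\theta_s\ee_s\log n$. So the
first two inequalities in \eqref{eq:stop} hold at time $s_*$.

\paragraph{$\Lambda$.}
The map $X\mapsto\cS[RXR]$ on $\cD$ preserves positivity and sends $P$ to $J$.
By \eqref{eq:stop}, its norm is at most $2/\theta_s$. Hence \eqref{eq:dLambda}
and \eqref{eq:Lambda0} give
\[
 \|\Lambda_s\|\le\frac{C\log n}{n\theta_s^{7/2}}
 +\int_0^s\frac2{\theta_u}\|\Lambda_u\|\,du .
\]
The growth factor from time $u$ to time $s$ in Gronwall's inequality is
$(\theta_u/\theta_s)^2$. Since $7/2>2$, we conclude that
$\|\Lambda_s\|\le C\ee_s\theta_s^{-1/2}\log n$.

\paragraph{$\cF$.}
By \eqref{eq:dF},
$\cF_s\le\cF_0+C\ee_s^{1/2}\log n+C\ee_s^2\log^2n\le C_1/2+o(1)$.

\medskip
On $\Omega$, then, all four inequalities in \eqref{eq:stop} hold at time $s_*$.
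It follows that w.o.p.\ $s_*=t$ and $\|\Gamma_t\|_2^2\le Cn/\theta_t^2$.

\subsection{Proof of Lemma \ref{lem:eth}}

Evaluate $Z,B,\Gamma$ and $z$ at time $t$. The vectors
$\chi_i=(u_i,v_i)/\sqrt2$ are orthonormal eigenvectors of $H_t$ with
eigenvalues $\sqrt{\lambda_i}$. They satisfy $\chi_i^TH_0\chi_j=A_{ij}$ and
$\chi_i^TE_1\chi_j=\chi_i^TE_2\chi_j=\delta_{ij}/2$. The matrix
$zZ^{-1/2}BZ^{-1/2}$ belongs to $H_0+\cD$. By \eqref{eq:gauge}, there is
therefore a real number $a$ such that
\[
 \chi_i^TZ^{1/2}\Gamma Z^{1/2}\chi_j
 =\frac{z\,(A_{ij}-a\delta_{ij})}{(z-\sqrt{\lambda_i})(z-\sqrt{\lambda_j})},
 \qquad i,j\le k .
\]
By \eqref{eq:kappa} and \eqref{eq:edge}, $0<z-\sqrt{\lambda_i}\le C\theta_t^2$
for $i\le n^\delta$. Hence
\[
 \|A-\bar AI\|_2^2\le\|A-aI\|_2^2\le C\theta_t^8\|\Gamma\|_2^2
 \le Cn\theta_t^6=Cn^{-1+2\delta}.
\]
This is the bound claimed. \qed

\appendix
\section{Technical Details}

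\subsection{Proof of Lemma \ref{lem:heat}}\label{app:heat}

By H\"older's inequality, every derivative of $f$ is integrable against every
polynomial. Let $f_\tau=\sum_{j<J}(-\tau/2)^jf^{(2j)}/j!$. Then $\int f_\tau=1$
and $\int xf_\tau=0$. If $\phi_\tau$ is the $N(0,\tau)$ density, then
\[
 \partial_\tau(f_\tau*\phi_\tau)
 =\frac{(-\tau/2)^{J-1}}{2(J-1)!}\,f^{(2J)}*\phi_\tau ,
\]
so $\|f_\tau*\phi_\tau-f\|_{L^1}\le C\tau^J$.

The function $G=\sum_{1\le j<J}|f^{(2j)}|/f$ has all moments under $f$, and
$|f_\tau-f|\le\tau Gf$. The negative part of $f_\tau$ is thus at most
$(\tau G)^Jf$. Let $\tilde\xi$ have density proportional to the positive part
of $f_\tau$. Its moments converge to those of $\xi$, its mean is $O(\tau^J)$,
and $\dtv(\xi,\tilde\xi+\sqrt\tau g)\le C\tau^J$. Take
$\xi_\tau=\tilde\xi-\mathbb E\tilde\xi$. The centering changes the law of
$\tilde\xi+\sqrt\tau g$ by $O(\tau^{J-1/2})$ in total variation. \qed

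\subsection{Proof of Lemma \ref{lem:gas}}\label{app:gas}

That a local log-gas at the edge forgets rigid boundary conditions is a
principle of \citet{bey}. We derive the form needed here from their rigidity
theorem for the Gaussian orthogonal ensemble, by a monotone comparison.

\paragraph{The Gaussian ensemble.}
Let $g_1>g_2>\cdots$ be the eigenvalues of the Gaussian orthogonal ensemble of
size $K^3$, on the scale on which $g_1$ converges to $F_1$ \citep{tw96}. Their
density is proportional to
\[
 \prod_{i<j}(g_i-g_j)\exp\Bigl\{-\sum_i\Bigl(Kg_i+\frac{g_i^2}{4K}\Bigr)\Bigr\}.
\]
The semicircle intensity is $\rho_0(u)=\pi^{-1}\{|u|(1-|u|/(4K^2))\}^{1/2}$ on
$[-4K^2,0]$. Define $\gamma_j$ by $\int_{\gamma_j}^0\rho_0=j$. By
\citet[Theorem 2.4]{bey}, there is $c=c(\eta)>0$ such that
\begin{equation}\label{eq:goe}
 |g_j-\gamma_j|\le\tfrac12k^\eta\{j\wedge(K^3+1-j)\}^{-1/3}
\end{equation}
for all $j$, with probability at least $1-\exp(-k^{2c})$. For $j\le K$ we have
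$\gamma_j=a_j+O(j^{4/3}K^{-2})$, so \eqref{eq:goe} implies
$|g_j-a_j|\le Mj^{-1/3}$.

Let $\Omega'$ be the event that \eqref{eq:goe} holds for all $j>\ell$. We have
$\int\rho_0(u)|u|^{-1}du=K$ and
$\int_{\gamma_K}^0\rho_0(u)|u|^{-1}du=b+O(K^{-1})$. Hence, on $\Omega'$ and for
$|u|\le2L$,
\[
 \sum_{j>K}\frac1{u-g_j}-K-\frac u{2K}=-b+O(LK^{-1/3}).
\]
Write $\pi^{y,L'}$ for the measure \eqref{eq:gas} with ceiling $L'$ in place of
$L$, where $L/2\le L'\le2L$. Put $y'=(g_j)_{\ell<j\le K}$. Condition on
$(g_j)_{j>\ell}$ in $\Omega'$ and on $g_1<L'$. Since
$\ell L^2K^{-1/3}\to0$, the law of $(g_1,\dots,g_\ell)$ then has density
$1+o(1)$ with respect to $\pi^{y',L'}$.

\paragraph{Comparison.}
The kernel $(u,u')\mapsto(u-u')_+$ is totally positive of order two. So
\eqref{eq:gas} is multivariate totally positive as a function of $(x,y)$. By
the Holley--Preston inequality \citep{preston,kr}, $\pi^{y,L}$ increases
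stochastically with $y$. Moreover, translating $y$ and the ceiling together
translates the measure.

On $\Omega'$ we have $|y_j-y_j'|\le\Delta:=2M\ell^{-1/3}$ for $\ell<j\le K$.
Thus $\pi^{y,L}$ lies, in the stochastic order, between $\pi^{y',L+\Delta}$
shifted down by $\Delta$ and $\pi^{y',L-\Delta}$ shifted up by $\Delta$.
Average over $y'$, conditionally on $\Omega'\cap\{g_1<L\pm\Delta\}$. These
events have probability $1-o(1)$. We get, for all $j\le\ell$ and all $s$,
\begin{align*}
 \pi_\ell^y(x_j>s)&\le\{1+o(1)\}\,\PP(g_j>s-\Delta),\\
 \pi_\ell^y(x_j<s)&\le\{1+o(1)\}\,\PP(g_j<s+\Delta).
\end{align*}
The first assertion follows from \eqref{eq:goe}, since $\Delta\le2Mj^{-1/3}$.
The second follows from $\Delta\le2\ell^{-1/12}\to0$ and the continuity of
$F_1$. \qed

\subsection{Proof of Lemma \ref{lem:transport}}\label{app:transport}

We use a change of variables of the kind introduced for log-gases by
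\citet{johansson98}. Fix a smooth function $\chi\ge0$, supported in
$(-3/4,-1/4)$ and equal to $1$ on $[-2/3,-1/3]$. For $x\in\cR(4k^{1/2})$ define
the $m\times m$ matrix
\[
 \mathsf G_{ll'}(x)=\frac1k\sum_{i\le k}\chi(x_i/L)\,ll'\,(x_i/L)^{l+l'-2}
 =\frac32\int\chi(u)\,ll'\,u^{l+l'-2}|u|^{1/2}du+O(C^mk^{-1/2}).
\]
The coefficients of a polynomial of degree less than $m$ are at most $C^m$
times its $L^2$ norm on $[-2/3,-1/3]$, as one sees by expanding in Legendre
polynomials. So $\mathsf G(x)\ge C^{-m}I$. Put
\[
 \beta=\mathsf G(x)^{-1}h,\qquad g(u)=\chi(u)\sum_{l\le m}\beta_l\,l\,u^{l-1},
 \qquad v(u)=\frac Lk\,g(u/L).
\]
Then $\|g\|_{C^3}\le C^m|h|$ and $|\partial\beta/\partial x_i|\le C^m|h|/(kL)$.
Let $T_h$ be the time-one flow of the vector field
$\mathbf v(x)=(v(x_i))_{i\le k}$.

By construction $Dq\cdot\mathbf v=h$, which gives (i). Each coordinate has
speed at most $C^m|h|k^{-1/3}$. A trajectory starting in $\cR(M)$ therefore
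stays in $\cR(M')$, where $M'=M+C^m|h|<4k^{1/2}$. Coordinates of index at most
$k/10$ lie above $-L/4$, because $10^{-2/3}<1/4$, and they do not move. This
gives (ii). All coordinates solve the same time-dependent scalar equation, and
$v$ vanishes outside $(-3L/4,-L/4)$. So the flow preserves the set $\{\Phi>0\}$.

The logarithm in (iii) is the integral of
$\operatorname{div}\mathbf v+\mathbf v\cdot\nabla\log\Phi$ along the
trajectory. The divergence is $O(C^m|h|)$. For the other term, put $x_j=y_j$
for $k<j\le K$, and let
\[
 \psi(u,u')=\frac{v(u)-v(u')}{u-u'},\qquad
 \rho(u)=\frac{|u|^{1/2}}\pi\mathbf 1_{[a_K,0]}(u),\qquad
 \zeta=\sum_{j\le K}\delta_{x_j}-\rho .
\]
The signed measure $\zeta$ has mass zero. By rigidity, its distribution
function is bounded by $CM'$. For $-L\le u<0$ we have
\[
 U(u):=\mathrm{p.v.}\!\int\frac{\rho(u')\,du'}{u-u'}-b
 =\frac u\pi\int_{|a_K|}^\infty\frac{du'}{\sqrt{u'}\,(u+u')},
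\]
so $|U|+L|U'|\le CLK^{-1/3}$. Write
$\mathsf Hf(u)=\mathrm{p.v.}\int f(u')(u-u')^{-1}du'$. Since $v(y_j)=0$ for
$j>k$,
\begin{align*}
 \mathbf v\cdot\nabla\log\Phi
 &=\frac12\sum_{i\ne j\le K}\psi(x_i,x_j)-b\sum_{j\le K}v(x_j)\\
 &=\int vU\rho+\int\{vU-\mathsf H(v\rho)\}\,d\zeta
 +\frac12\iint\psi\,d\zeta\,d\zeta-\frac12\sum_{i\le k}v'(x_i).
\end{align*}
The first and last terms are $O(\|g\|_{C^3})$.

For the second term, note that $(v\rho)(u)=\frac32g(u/L)|u/L|^{1/2}$. The
operator $\mathsf H$ commutes with dilations, and the derivative of the
transform of a compactly supported function decays like $u^{-2}$. So
$vU-\mathsf H(v\rho)$ has total variation at most $C\|g\|_{C^3}$. Integration
by parts bounds the second term by $CM'\|g\|_{C^3}$.

Likewise, scaling gives
$\iint|\partial_u\partial_{u'}\psi|\le Ck^{-1}\|g\|_{C^3}$. Two integrations by
parts bound the third term by $CM'^2k^{-1}\|g\|_{C^3}\le C\|g\|_{C^3}$. The sum
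of all terms is at most $C^m|h|(M+|h|)$, which proves (iii). \qed

\end{document}
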